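# Online learning with correlated noise in side observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kocák, Neu and Valko (2016) proved a regret bound of $\widetilde O(\sqrt{\alpha^*T})$ for online learning with noisy side observations, where $\alpha^*$ is the effective independence number of a weighted graph. Their bound remains valid when the noise is correlated across arms, and we determine how far it can then be improved. For every weighted graph and every spectrum of the noise covariance, the worst-case minimax regret at long horizons is $\widetilde\Theta(\sqrt{\beta T})$, for an explicit quantity $\beta$ that we call the *spectral independence number*. For noise of rank $r$ and graphs of independence number $\alpha$, the worst case is $\widetilde\Theta(\sqrt{(\alpha+r)T})$. Attaining this rate requires the observations of weight zero, which consist of pure noise. Learners that discard them have worst-case regret $\widetilde\Theta(\sqrt{\alpha rT})$, and we determine their rate on every graph as well. On one example with $N$ arms they suffer $\Omega(\sqrt{NT})$, although $O(\sqrt{T\log N})$ is attainable.

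## 1 Introduction

Feedback graphs (Mannor and Shamir, 2011; Alon et al., 2013) describe online learning problems in which playing one arm reveals the losses of some others. Kocák, Neu and Valko (2016), henceforth KNV, allowed these side observations to be noisy: an arc of weight $s$ delivers $s$ times the loss plus $1-s$ times a noise term. Their algorithm Exp3-WIX has regret $\widetilde O(\sqrt{\alpha^*T})$, where $\alpha^*=\min_\varepsilon\alpha(\varepsilon)/\varepsilon^2$ and $\alpha(\varepsilon)$ is the independence number of the arcs of weight at least $\varepsilon$. KNV assume that the noise is independent across arms. Their proof does not need this assumption, and their bound gains nothing when it fails.

It often does fail. Consider a receiver that selects one of many radio channels and takes weak measurements of the others. A few sources of interference disturb all the measurements at once. A measurement of a distant channel may say nothing about that channel, yet it records the interference, which can then be subtracted elsewhere.

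Suppose the noise has rank $r$. A natural strategy is to keep the observations that carry some signal and project out the noise. Each play then loses up to $r$ dimensions, and there may be $\alpha$ unrelated neighborhoods to explore. This suggests regret $\sqrt{\alpha rT}$. We prove that the product is unavoidable for every learner that discards pure noise.

Our main result is that a learner using all observations pays only the sum $\alpha+r$, whatever the weights and the noise subspace. The reason is that the same $r$ dimensions cannot be hidden inside every neighborhood. A trace inequality makes this precise and extends it to arbitrary spectra. The resulting bound holds for adversarial graphs revealed after each decision. It is tight up to logarithms for every fixed graph and spectrum.

The closest work besides KNV is that of Wu et al. (2015) and Atsidakou et al. (2022), who study stochastic losses with independent Gaussian observations. There, weight zero corresponds to infinite variance, and such observations are absent. KNV regard the two models as equivalent; our results show that this equivalence relies on independence. Later work on adversarial losses treats randomly missing arcs (Esposito et al., 2022), logarithmic factors (Eldowa et al., 2023) and short horizons (Kocák and Carpentier, 2023), all with exact observations.

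Cancelling noise with reference measurements is classical (Widrow et al., 1975). In stochastic bandits, correlation has been exploited through control variates (Verma and Hanawal, 2021) and under semi-bandit feedback (Degenne and Perchet, 2016). For a fixed graph, projecting out low-rank noise gives a linear partial-monitoring game (Kirschner et al., 2020; Di Gennaro et al., 2025). The bounds for those games involve game-dependent alignment constants. To our knowledge, no earlier result shows how the graph and the noise spectrum combine.

## 2 Background

There are $N\ge2$ arms and $T\ge2$ rounds. A weighted graph has weights $s_{j,i}\in[0,1]$ with $s_{j,j}=1$, and we write $S_j=\operatorname{diag}(s_{j,1},\dots,s_{j,N})$. Round $t$ proceeds as follows.

1. Knowing the history, the environment chooses $\ell_t\in[0,1]^N$ and a weighted graph $G_t$.
2. The learner plays $I_t$ and suffers $\ell_{t,I_t}$.
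3. The learner observes $G_t$ and $c_t=S_{I_t}\ell_t+(I-S_{I_t})\xi_t$, with the weights taken from $G_t$.

Given the history, $\ell_t$, $G_t$ and $I_t$, the noise $\xi_t$ has mean zero and covariance $\Sigma$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\dots\ge\lambda_N$, and $\lambda_k=0$ for $k>N$. Except in Section 3.3, the learner knows $\Sigma$ and the noise may be unbounded. The regret is
$$R_T=\max_i\mathbb E\sum_{t=1}^T(\ell_{t,I_t}-\ell_{t,i}).$$

A learner is *blind* if it ignores $c_{t,i}$ whenever $s_{I_t,i}=0$. Exp3-WIX is blind, and so is KNV's Exp3-IXt with any positive threshold. For a fixed, known graph $G$, let $R_T^*(G,\Sigma)$ be the minimax regret, and let $R_T^{\rm blind}(G,\Sigma)$ be the minimax regret among blind learners.

We write $\alpha$ for the independence number of the arcs of positive weight. The symbols $O$ and $\Omega$ hide absolute constants, and a tilde also hides logarithms of $N$ and $T$.

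## 3 Algorithms and main results

The *precision* of the arc $j\to i$ at noise level $\lambda\ge0$ is
$$w^\lambda_{j,i}=\frac{s_{j,i}^2}{s_{j,i}^2+\lambda(1-s_{j,i})^2},$$
taken to be zero if $s_{j,i}=0$. A set $U$ of arms is *sparse* for a matrix $w$ if $\sum_{i,j\in U,\,i\ne j}w_{j,i}\le|U|$.

**Definition 1.** The *spectral independence number* $\beta(G,\Sigma)$ is the largest $m$ such that some set of $m$ arms is sparse for $w^{\lambda_m}$.

Thus a set of $m$ arms is judged at the noise level of the $m$-th eigenvalue. The eigenvectors play no role.

Our algorithms are versions of Exp3 (Auer et al., 2002) that choose their loss estimates by optimization, in the spirit of Lattimore and Szepesvári (2020). For a graph and a vector $q\ge0$, define
$$\|a\|_j^2=\|S_ja\|_1^2+a^\top(I-S_j)\Sigma(I-S_j)a,$$
$$v_i(q)=\min\Big\{\sum_j\frac{\|a_j\|_j^2}{q_j}\ :\ \sum_jS_ja_j=e_i\Big\}.\tag{1}$$
The sums run over the support of $q$, and $v_i(q)=\infty$ if the constraint is infeasible. This is a convex program in at most $N^2$ variables.

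> **Algorithm 1: Exp3 with noise cancellation (Exp3-NC).** Let $\Lambda=1+\ln N$. In round $t$:
>
> 1. Set $\eta_t=\sqrt{\Lambda/(\Lambda+\sum_{u<t}Q_u)}$ and $p_{t,i}\propto\exp(-\eta_t\sum_{u<t}\tilde\ell_{u,i})$.
> 2. Play $I_t\sim p_t$ and observe $G_t$ and $c_t$.
> 3. For each $i$, take a minimizer $(a_j)$ of (1) determined by $G_t$ and $p_t$. Set $v_{t,i}=v_i(p_t)$ and $\hat\ell_{t,i}=a_{I_t}^\top c_t/p_{t,I_t}$.
> 4. If $\eta_tv_{t,i}\le1$, set $\tilde\ell_{t,i}=\max\{\hat\ell_{t,i},-1/(2\eta_t)\}-\eta_tv_{t,i}/2$. Otherwise set $\tilde\ell_{t,i}=0$.
> 5. Set $Q_t=\sum_ip_{t,i}\min\{v_{t,i},1/\eta_t\}$.

By construction, $\hat\ell_{t,i}$ is unbiased and has second moment at most $v_{t,i}$.

### 3.1 A blind algorithm: Exp3-NCb

Exp3-NCb adds to (1) the constraint that $a_j$ vanishes on every coordinate $k$ with $s_{j,k}=0$. Let $\mathcal C(r,\sigma)$ be the set of covariances with rank at most $r\ge1$ and diagonal entries at most $\sigma^2$. Let $b=b(G,r,\sigma)$ be the largest size of a set that is sparse for
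$$\bar w_{j,i}=\max\big\{w^{\sigma^2}_{j,i},\ \mathbb 1\{s_{j,i}>0\}/r\big\}.$$

**Theorem 1.** *(a) For $\Sigma\in\mathcal C(r,\sigma)$, both Exp3-NCb and Exp3-NC satisfy*
$$R_T=O\Big(\mathbb E\sqrt{\log N\,\log T\,\textstyle\sum_tb(G_t,r,\sigma)}\Big).$$
*(b) For every $G$, $r$ and $\sigma$, some $\Sigma\in\mathcal C(r,\sigma)$ has $R_T^{\rm blind}(G,\Sigma)=\Omega(\sqrt{bT})$ for all $T\ge b^3$.*

For a blind learner, then, the benefit of rank $r$ is that every positive arc acts as if its precision were at least $1/r$.

### 3.2 Using pure noise: Exp3-NC

Our main theorem concerns unrestricted learners.

**Theorem 2.** *(a) For every $\Sigma$, with $\beta_t=\beta(G_t,\Sigma)$, Exp3-NC satisfies*
$$R_T=O\Big(\mathbb E\sqrt{\log N\,\log T\,\textstyle\sum_t\beta_t\log(2\beta_t)}\Big).$$
*(b) For every $G$ and $\Sigma$, with $\beta=\beta(G,\Sigma)$, some diagonal $\Sigma'$ with the same eigenvalues has $R_T^*(G,\Sigma')=\Omega(\sqrt{\beta T})$ for all $T\ge\beta^3$.*

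So on every graph, independent noise is the hardest noise with a given spectrum, up to logarithms. The algorithm never computes $\beta_t$. For low-rank noise, the two theorems give the following comparison.

**Corollary 1.** *For every $G$, $r$, $\sigma$ and $T\ge b^3$,*
$$\sup_{\Sigma\in\mathcal C(r,\sigma)}R_T^{\rm blind}(G,\Sigma)=\widetilde\Theta\big(\sqrt{bT}\big),\qquad
\sup_{\Sigma\in\mathcal C(r,\sigma)}R_T^*(G,\Sigma)=\widetilde\Theta\big(\sqrt{\min\{b,\alpha+r\}\,T}\big).$$

### 3.3 Unknown covariance

On a fixed graph, not knowing $\Sigma$ costs only an additive term. That term must grow polynomially as the weights shrink.

**Theorem 3.** *(a) Let $G$ be fixed with smallest positive weight $\varepsilon$, and let $|\xi_{t,i}|\le R$ with $R\ge1$. A learner that knows only $G$, $R$ and $T$ can guarantee*
$$R_T\le\widetilde O\big(\sqrt{\beta(G,\Sigma)T}\big)+O\big(N^3R^4\varepsilon^{-4}\log(NT)\big).$$
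*(b) Let $T\ge N\ge4$, and let all off-diagonal weights equal $\varepsilon\in(0,1/2]$. Every learner that is not told $\Sigma$ has regret $\Omega(\min\{\sqrt{NT},1/\varepsilon\})$ in some environment with $|\xi_{t,i}|\le1$ and $\beta(G,\Sigma)\le3$.*

## 4 The spectral independence number

We first compare $\beta$ and $b$ with $\alpha^*$. Suppose a set of $m$ arms is sparse for $w^\lambda$. It contains at most $m(1+\lambda/\varepsilon^2)$ non-loop arcs of weight at least $\varepsilon$. By Turán's theorem, $m$ vertices spanning $E$ edges contain an independent set of size at least $m^2/(m+2E)$. Hence $m\le\alpha(\varepsilon)(3+2\lambda/\varepsilon^2)$. For all integers $r\ge0$ and all $\varepsilon\in(0,1]$, it follows that
$$\beta\le\max\Big\{r,\ \alpha(\varepsilon)\Big(3+\frac{2\lambda_{r+1}}{\varepsilon^2}\Big)\Big\}.\tag{2}$$
The same argument gives $b\le(3+2\sigma^2)\alpha^*$ and $b\le(2r+1)\alpha$. These inequalities have three consequences.

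- Theorem 1(a) with $r=N$ shows that Exp3-NC always retains the guarantee of KNV.
- If $\Sigma$ has rank $r$, then $\beta\le\max\{r,3\alpha\}$, however large the noise and however small the positive weights.
- If $\lambda_k\le Ne^{-k}$ for all $k$, then $\beta\le\max\{\ln(N/\varepsilon^2),5\alpha(\varepsilon)\}$. The factor $1/\varepsilon^2$ has become an additive logarithm.

The next example separates the two kinds of learner. Split $N=\alpha r$ arms into $\alpha\ge2$ groups of size $r\ge2$. Distinct arms in the same group are joined with weight $\varepsilon=1/(4\sqrt r)$, and arms in different groups with weight zero. Then $\alpha^*=N$. Since $w^{1/9}_{j,i}\le1/r$ for $i\ne j$, we also have $b(G,r,1/3)=\alpha r$. By Corollary 1, this graph attains both the sum and the product. For a particular covariance the gap is wider still.

**Theorem 4.** *On this graph there is a noise distribution of rank $r$, bounded by one, for which every blind learner has worst-case regret $\Omega(\sqrt{NT})$ for all $T\ge N$, while Exp3-NC has regret $O(\sqrt{\alpha T\log N})$.*

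With two groups, the pure-noise observations thus account for the whole difference between the bandit rate and the full-information rate.

## 5 Analysis

### 5.1 Upper bounds

The first lemma is routine and is proved in Appendix A.

**Lemma 1.** *Suppose that, given the history, $\ell_t$ and $G_t$, each $\hat\ell_{t,i}$ is unbiased with second moment at most $v_{t,i}$. Then Algorithm 1 satisfies $1/\eta_t\le t$ and $R_T\le8\,\mathbb E\sqrt{\Lambda(\Lambda+\sum_tQ_t)}$.*

The learner cannot tailor $p_t$ to $G_t$. The next lemma shows that the existence of good sampling distributions is enough. It holds for both versions of (1).

**Lemma 2.** *Let $D\ge1$. Suppose that for every distribution $\mu$ there is a distribution $q$ on the support of $\mu$ with $\sum_i\mu_i/v_i(q)>1/D$. Then every distribution $p$ and every $\eta\in(0,1]$ satisfy*
$$\sum_ip_i\min\{v_i(p),1/\eta\}\le D\,(1+\ln(1/\eta)).$$

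*Proof.* Any seminorm obeys
$$\frac{\|a+a'\|^2}{x+x'}\le\frac{\|a\|^2}{x}+\frac{\|a'\|^2}{x'}.\tag{3}$$
Mixing two solutions of (1) therefore gives $v_i(q+q')\le\theta^2v_i(q)+(1-\theta)^2v_i(q')$ for $\theta\in[0,1]$. Optimizing $\theta$ yields
$$1/v_i(q+q')\ge1/v_i(q)+1/v_i(q').\tag{4}$$
Since $1/v_i$ is positively homogeneous, it is concave.

Fix a nonempty set $U$. Consider the vectors in $\mathbb R^U$ that are dominated by $(1/v_i(q))_{i\in U}$ for some distribution $q$ on $U$. They form a convex, downward closed set. If this set missed $(1/D,\dots,1/D)$, a separating hyperplane would give a distribution $\mu$ contradicting the hypothesis. So some distribution $q^U$ on $U$ has $v_i(q^U)\le D$ for all $i\in U$.

Now decompose $p$ greedily. At stage $k$, let $U_k$ be the support of what remains of $p$, and subtract the largest multiple $x_kq^{U_k}$ that keeps the remainder nonnegative. After at most $N$ stages, $p=\sum_kx_kq^{U_k}$.

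Put $\theta_i=\sum_{k:\,i\in U_k}x_k$. By (4), $v_i(p)\le D/\theta_i$. The arms with $\theta_i\le x$ are exhausted by initial stages that remove mass at most $x$, so their total mass is at most $x$. Hence $p(\{i:v_i(p)\ge y\})\le\min\{1,D/y\}$. Integrate over $y\in[0,1/\eta]$. ∎

The key step bounds the cost of cancelling a subspace of noise. The numbers $\tau_k$ below do not depend on the played arm $j$, and this is what will turn the product into a sum.

**Lemma 3.** *Let $\lambda>0$, and let $\mathcal L$ be a subspace of dimension at most $r$ such that $y^\top\Sigma y\le\lambda\|y\|_2^2$ for all $y\perp\mathcal L$. Let $\mu$ be a distribution with support $A$. There are numbers $\tau_k\ge0$ with $\sum_{k\in A}\tau_k\le r$ such that, for every arm $j$, some distribution $q$ on $A\cup\{j\}$ satisfies*
$$\sum_i\frac{\mu_i}{v_i(q)}\ge\frac{d_j}{4+10g_j},\qquad\text{where }\ d_j=\sum_{k\in A}\mu_kw^\lambda_{j,k},\quad g_j=\sum_{k\in A}\tau_kw^\lambda_{j,k}.$$
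*If $s_{j,k}>0$ for all $k\in A$, this also holds for the blind version of (1).*

*Proof.* Let the columns of $Y$ be an orthonormal basis of $\{(\sqrt{\mu_k}\,u_k)_{k\in A}:u\in\mathcal L\}$, and set $\tau_k=(YY^\top)_{kk}$. These numbers sum to at most $r$.

Fix $j$, and abbreviate $w_k=w^\lambda_{j,k}$, $W=\operatorname{diag}(w_k)_{k\in A}$ and $d=d_j$. If some $k\in A$ has $\mu_k\ge d$, take $q=e_k$, for which $v_k(q)\le1$. So assume that $\mu_k<d$ for all $k$.

*The trace inequality.* Let $P$ be the orthogonal projection onto the column space of $(I-W)^{1/2}Y$, and let $M=Y^\top WY$. We have $0\preceq M\preceq I$. Also $Y^\top W^2Y\succeq M^2$, because $YY^\top\preceq I$. With $+$ denoting the pseudoinverse,
$$\operatorname{tr}(WP)=\operatorname{tr}\big[(I-M)^+(M-Y^\top W^2Y)\big]\le\operatorname{tr}\big[(I-M)^+(M-M^2)\big]\le\operatorname{tr}M=g_j.\tag{5}$$

*Cancelling the noise.* For $i\in A$ with $w_i>0$, set
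$$\gamma_{ik}=P_{ik}\sqrt{\mu_k/\mu_i},\qquad B_i=d\sum_{k\in A}\frac{\gamma_{ik}^2}{\mu_k}=\frac{dP_{ii}}{\mu_i}.$$
Define a vector $a$, supported on $A$, by
$$a_k=\frac{\delta_{ik}-\gamma_{ik}}{\sqrt{w_i}\,\sqrt{s_{j,k}^2+\lambda(1-s_{j,k})^2}}.$$
Then
$$(S_ja)_k=(\delta_{ik}-\gamma_{ik})\sqrt{\frac{w_k}{w_i}},\qquad((I-S_j)a)_k=(\delta_{ik}-\gamma_{ik})\sqrt{\frac{1-w_k}{\lambda w_i}}.$$
For $u\in\mathcal L$, the projection $P$ fixes the vector $(\sqrt{\mu_k(1-w_k)}\,u_k)_k$. The $i$-th coordinate of this identity says that $(I-S_j)a\perp u$.

Cauchy–Schwarz gives $\sum_k|\gamma_{ik}|\sqrt{w_k}\le\sqrt{B_i}$, and $\mu_k<d$ gives $\sum_k\gamma_{ik}^2\le B_i$. Therefore
$$\|a\|_j^2\le\frac{(\sqrt{w_i}+\sqrt{B_i})^2+(\sqrt{1-w_i}+\sqrt{B_i})^2}{w_i}\le\frac{2+4B_i}{w_i}.$$

*Removing the bias.* The cancellation has mixed other losses into the estimate of $\ell_i$. We correct for them using the exact observation of the played arm, as in doubly robust estimation (Dudík et al., 2011). Take
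$$q=\frac12e_j+\frac1{2d}\sum_{k\in A}\mu_kw_ke_k.$$
In (1), assign $a$ to arm $j$, and assign $\gamma_{ik}\sqrt{w_k/w_i}\,e_k$ to each arm $k\in A$ with $w_k>0$. If $j$ receives two vectors, add them and use (3). The constraint in (1) holds because $S_ke_k=e_k$. The vector $a$ costs at most $(4+8B_i)/w_i$, and the corrections cost at most $2B_i/w_i$. So $v_i(q)\le(4+10B_i)/w_i$.

By Cauchy–Schwarz,
$$\sum_i\frac{\mu_i}{v_i(q)}\ge\sum_i\frac{\mu_iw_i}{4+10B_i}\ge\frac{d^2}{4d+10\sum_i\mu_iw_iB_i}=\frac{d}{4+10\operatorname{tr}(WP)}.$$
Now apply (5). Apart from the played arm's own loss, this solution reads only coordinates in $A$, and only after playing $j$. That proves the last claim. ∎

We also need a weighted inequality of the type of Motzkin and Straus (1965).

**Lemma 4.** *Let $w\ge0$ have unit diagonal. If no set of $m$ arms is sparse for $w$, then $\sum_{i,j}\mu_j\mu_iw_{j,i}\ge1/(4m)$ for every distribution $\mu$.*

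*Proof.* Draw $i_1,\dots,i_{2m}$ independently from $\mu$, and let $X=\sum_{k\ne l}w_{i_k,i_l}$. If at least $m$ distinct arms appear, then $X>m$ by hypothesis. Otherwise more than $m$ draws repeat an earlier one, and again $X>m$. Take expectations. ∎

**Proof of Theorem 2(a).** Fix a graph and let $m=\beta+1$. By continuity, we can choose $\lambda>\lambda_m$ such that no set of $m$ arms is sparse for $w^\lambda$. Let $\mathcal L$ be the span of the top $\beta$ eigenvectors of $\Sigma$.

Given $\mu$, Lemma 4 and the minimax theorem provide a distribution $\rho$ on the support of $\mu$ with
$$o_i:=\sum_j\rho_jw^\lambda_{j,i}\in[1/(4m),1]\quad\text{for all $i$ in that support.}$$
Split this range dyadically. For some $o\ge1/(4m)$, the set $A$ of arms in the support with $o\le o_i<2o$ has $\mu(A)\ge1/\log_2(8m)$.

Apply Lemma 3 to $\mu$ conditioned on $A$. Since $\tau$ does not depend on $j$,
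$$\sum_j\rho_jd_j\ge o,\qquad\sum_j\rho_jg_j=\sum_{k\in A}\tau_ko_k\le2o\beta.$$
Some $j$ in the support of $\rho$ therefore has
$$\frac{d_j}{4+10g_j}\ge\frac{o}{4+20o\beta}\ge\frac1{16m+20\beta}>\frac1{36m}.$$
So Lemma 2 applies with $D=36m\log_2(8m)$, and Lemma 1 gives the theorem. The additive $\Lambda$ in Lemma 1 is absorbed when $T\ge\Lambda$. Otherwise $R_T\le T\le\sqrt{\Lambda T}$. ∎

**Proof of Theorem 1(a).** Let $m=b+1$. Given $\mu$, Lemma 4 yields an arm $j$ in its support with $\sum_i\mu_i\bar w_{j,i}\ge1/(4m)$.

If $\sum_i\mu_iw^{\sigma^2}_{j,i}\ge1/(8m)$, take $q=e_j$. For $s_{j,i}>0$, the choice $a_j=e_i/s_{j,i}$ shows that $1/v_i(q)\ge w^{\sigma^2}_{j,i}$.

Otherwise, the set $A=\{i:\mu_i>0,\ s_{j,i}>0\}$ has $\mu(A)\ge r/(8m)$. Apply Lemma 3 to $\mu$ conditioned on $A$, with $\mathcal L$ the range of $\Sigma$ and $\lambda$ so small that $d_j\ge1/2$. Since $g_j\le r$,
$$\sum_i\frac{\mu_i}{v_i(q)}\ge\frac r{8m}\cdot\frac1{28r}=\frac1{224m}.$$
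Both solutions are blind. Lemma 2 thus applies to either algorithm with $D=225m$, and we conclude as before. ∎

### 5.2 Lower bounds

We hide one slightly better arm in a set, following Auer et al. (2002) and Mannor and Shamir (2011). To keep losses and noise bounded, we work with the squared Hellinger distance $h(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$.

Let $f(x)=a^{-1}\cos^2(\pi x/(2a))$ on $[-a,a]$, with $a=(1/3-2/\pi^2)^{-1/2}<3$. This density has mean zero and variance one, and $\int((\sqrt f)')^2=\pi^2/12-1/2<1/3$. Call a random vector $Z$ *standard* if its coordinates are independent with density $f$. The derivative of its square-root density in direction $x$ has squared $L^2$ norm at most $\|x\|_2^2/3$, since the cross terms vanish. Hence
$$h(Z,Z+x)\le\|x\|_2^2/6.\tag{6}$$

The next lemma is a form of the adaptive subadditivity of Hellinger distance (cf. Jayram, 2009). It is proved in Appendix B.

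**Lemma 5.** *Consider two i.i.d. environments. Let $h_j$ be the squared Hellinger distance between the laws of the feedback that the learner reads after playing $j$. Let $q_j$ be the expected fraction of plays of $j$ in the first environment. If $q_i\le1/4$ and $T\sum_jq_jh_j\le1/128$, then in the second environment the learner plays arms other than $i$ at least $T/4$ times in expectation.*

**Lemma 6.** *Let $\xi_t=FZ'_t$ for independent standard vectors $Z'_t$, so that $\Sigma=FF^\top$. Suppose that after playing $j$, the learner reads only its own loss and the coordinates in a set $O_j\not\ni j$. Let $V$ be a set of $n$ arms and $\lambda\ge0$ a number such that:*

1. *$\sum_{i\in V}w^\lambda_{j,i}\le3$ for all $j\in V$;*
2. *$\Sigma_{ik}=0$ whenever $i\in V$ and $k\notin V$;*
3. *for all $j\in V$, the principal submatrix of $\Sigma$ on $V\cap O_j$ is at least $(\lambda/4)I$.*

*Then the learner's worst-case regret is $\Omega(\sqrt{nT})$ for $T\ge n^3$. If $V=[N]$, it suffices that $T\ge n$.*

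*Proof.* For $n<16$, use the $\Omega(\sqrt T)$ lower bound for two experts with full information (Cesa-Bianchi and Lugosi, 2006). So let $n\ge16$ and $\Delta=\sqrt{n/T}/128$.

In the null environment, $\ell_{t,i}=1/2+Z_{t,i}/12$ on $V$, where the $Z_t$ are further independent standard vectors. Outside $V$, all losses equal one. Environment $i\in V$ lowers the loss of arm $i$ by $\Delta$. By (6) and data processing, $h_j\le24\Delta^2$ for every $j$.

We claim that $h_j\le24\Delta^2w^\lambda_{j,i}$ for $j\in V$. Write $s=s_{j,i}$ and $w=w^\lambda_{j,i}$. The claim is immediate unless $i\in O_j$ and $0<w<1$. In that case we reproduce the feedback of environment $i$ from the null environment by two shifts.

- Lower $Z_{t,i}$ by $12w\Delta$. This lowers $c_{t,i}$ by $sw\Delta$.
- Lower $\xi_{t,i}$ by $y=(1-w)s\Delta/(1-s)$, keeping the other noise coordinates in $O_j$ fixed. This lowers $c_{t,i}$ by $s(1-w)\Delta$.

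By conditions 2 and 3, the second change is produced by a shift of $Z'_t$ of squared norm at most $4y^2/\lambda=4w(1-w)\Delta^2$. The two shifts have total squared norm at most $144w\Delta^2$, so (6) proves the claim.

Let $q$ be the expected play frequencies in the null environment. If $q(V^c)>1/n$, the regret there is at least $T/(2n)\ge\sqrt{nT}/2$. This case cannot occur when $V=[N]$. Otherwise, averaging over $i\in V$ and using condition 1 gives an arm $i$ with
$$\sum_{j\in V}q_jw^\lambda_{j,i}+q(V^c)\le4/n.$$
Then $q_i\le1/4$ and $T\sum_jq_jh_j\le96T\Delta^2/n<1/128$. By Lemma 5, the regret in environment $i$ is at least $T\Delta/4$. ∎

Call an arm of a sparse set *light* if the matrix entries from it to the other arms of the set sum to at most $2$. At least half of the arms are light.

**Proof of Theorem 2(b).** Take a set of $\beta$ arms that is sparse for $w^{\lambda_\beta}$, and let $V$ be its light arms. Let $\Sigma'$ be diagonal, with the $\beta$ largest eigenvalues placed on this set. Apply Lemma 6 with $F=\Sigma'^{1/2}$, $\lambda=\lambda_\beta$ and $O_j=[N]\setminus\{j\}$. ∎

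**Proof of Theorem 1(b).** We construct noise of rank $r$ that is well conditioned on each relevant neighborhood. We use the following consequence of Vershynin (2018, Theorem 4.6.1). There is an absolute constant $\kappa\in(0,1]$ such that at most $\kappa r$ independent uniform vectors in $\{\pm r^{-1/2}\}^r$ have Gram matrix at least $I/4$ with probability at least $1/2$.

Let $O_j=\{i\ne j:s_{j,i}>0\}$, and take a set $U$ of $b$ arms that is sparse for $\bar w$. A light arm $j$ has $|U\cap O_j|\le2r$. Keep each light arm independently with probability $\kappa/4$, and give each kept arm $i$ an independent vector $u_i$ as above. Call a kept arm $j$ *good* if the vectors of the kept arms in $O_j$ have Gram matrix at least $I/4$.

Given that $j$ is kept, Markov's inequality shows that $O_j$ contains at most $\kappa r$ kept arms with probability at least $1/2$. So $j$ is good with probability at least $1/4$, and some outcome has at least $\kappa b/32$ good arms. Let $V$ be these arms. Let $F$ have rows $\sigma u_i$ for $i\in V$ and zero rows elsewhere. Then $FF^\top\in\mathcal C(r,\sigma)$, and Lemma 6 applies with $\lambda=\sigma^2$. ∎

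**Proof of Corollary 1.** The blind rate is Theorem 1. The other upper bound follows from Theorems 1(a) and 2(a) and from (2).

For the lower bound, apply Lemma 6 twice. First take a maximum independent set, with $F=0$ and $\lambda=0$; note that $\alpha\le b$. Then take $\min\{r,\lceil b/2\rceil\}$ light arms of the set $U$ above, with independent noise of variance $\lambda=\sigma^2$ on them and no noise elsewhere. One of these two sets has size at least $\frac12\min\{b,\alpha+r\}$. ∎

**Proof of Theorem 4.** Give the $k$-th arm of every group the same noise $Z'_{t,k}/3$, where $Z'_t\in\mathbb R^r$ is standard. For blind learners, Lemma 6 applies with $V=[N]$ and $\lambda=1/9$.

For the upper bound, let $j\ne i$ lie in the same group, and let $i'$ be an arm of another group that shares the noise of $i$. The vector $a=(e_i-(1-\varepsilon)e_{i'})/\varepsilon$ satisfies $S_ja=e_i$ and $\|a\|_j=1$. Thus $v_i(e_j)\le1$ for every $j$ in the group of $i$. By (4), $1/v_i(p)$ is at least the probability of that group. Hence $Q_t\le\alpha$, and Lemma 1 completes the proof. ∎

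## 6 Conclusions and open problems

With correlated noise, the $r$ strongest noise directions can be removed at an additive cost of $r$ in the complexity of the problem. The spectral independence number gives the resulting rate for every graph and spectrum. Learners that discard pure noise can be forced to pay a multiplicative cost.

Our bounds match only up to logarithms, and the general lower bounds need long horizons. Some restriction on the horizon is necessary even for binary graphs (Kocák and Carpentier, 2023), and we leave the short-horizon rate open. Tightness also refers to the worst eigenvectors: a particular covariance can be much easier, as in Theorem 4. Finally, we do not know the exact additive cost of an unknown covariance, or whether it can be learned efficiently while the graph changes.

## A Proof of Lemma 1

The rates are nonincreasing and at most one, so $\eta_t\tilde\ell_{t,i}\ge-1$. Under these conditions, exponential weights satisfies the following pathwise bound for every arm $k$ (see KNV, Appendix A):
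$$\sum_t\sum_ip_{t,i}\tilde\ell_{t,i}-\sum_t\tilde\ell_{t,k}\le\frac{\ln N}{\eta_T}+\sum_t\eta_t\sum_ip_{t,i}\tilde\ell_{t,i}^2.$$

Condition on the history, $\ell_t$ and $G_t$, and drop the indices. Suppose first that $\eta v\le1$. Since $(x-1/(2\eta))_+\le\eta x^2/2$, clipping raises the mean by at most $\eta v/2$. Therefore
$$\ell-\eta v/2\le\mathbb E\tilde\ell\le\ell,\qquad\mathbb E\tilde\ell^2\le(\sqrt v+\eta v/2)^2\le9v/4.$$
If $\eta v>1$, then $\tilde\ell=0$ underestimates $\ell$ by at most $1=\eta\min\{v,1/\eta\}$. Together, the two cases give
$$R_T\le\mathbb E\Big[\frac\Lambda{\eta_T}+\frac{11}4\sum_t\eta_tQ_t\Big].$$

Let $K_t=\Lambda+\sum_{u\le t}Q_u$. Since $Q_t\le1/\eta_t\le K_{t-1}$, we have $Q_t/\sqrt{K_{t-1}}\le(1+\sqrt2)(\sqrt{K_t}-\sqrt{K_{t-1}})$. Summing gives $R_T\le8\,\mathbb E\sqrt{\Lambda K_T}$. Finally, $\eta_1=1$ and $\eta_{t+1}^{-2}\le\eta_t^{-2}+\eta_t^{-1}$, so $1/\eta_t\le t$. ∎

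## B Proof of Lemma 5

Stop the game as soon as the learner chooses an arm that takes the running sum of $h_{I_t}$ above $1/32$, before that round's feedback is delivered.

Consider a history with remaining budget $x$. We claim that the Hellinger affinity $1-h$ between its two stopped continuations is at least $1-x$. An arm that stops the game gives affinity one. By backward induction, any other arm $j$ gives at least $(1-h_j)(1-x+h_j)\ge1-x$. Averaging over the learner's choice proves the claim. The stopped transcripts therefore have total variation distance at most $\sqrt{1-(31/32)^2}\le1/4$.

Let $X$ be the fraction of rounds with $I_t\ne i$ if the game is never stopped, and zero otherwise. In the first environment, Markov's inequality bounds the stopping probability by $1/4$, so $\mathbb EX\ge1/2$. In the second environment, it follows that $\mathbb EX\ge1/4$. ∎

## C Proof of Theorem 3

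**(a)** Put $\delta=\varepsilon^2/4$. Play each arm $n=\lceil2N^2R^4\delta^{-2}\ln(2N^3T)\rceil$ times; if $Nn\ge T$, the bound is trivial. Let $\widehat\Gamma_j$ be the average of $c_tc_t^\top$ over the plays of $j$. Each term has conditional mean
$$S_j\ell_t\ell_t^\top S_j+(I-S_j)\Sigma(I-S_j).$$
Since $|c_{t,i}|\le R$, we can apply the Azuma–Hoeffding inequality to each entry. With probability at least $1-1/T$, every $\widehat\Gamma_j$ is within $\delta$ of the average of these means in operator norm.

Now run Algorithm 1 with the squared seminorms
$$\|S_ja\|_1^2+a^\top\widehat\Gamma_ja+\delta\|a\|_2^2.$$
On the event above, these are at least $\|a\|_j^2$, so Lemma 1 applies. Moreover,
$$(a^\top S_j\ell_t)^2\le\|S_ja\|_1^2,\qquad\|a\|_2^2\le2\|S_ja\|_1^2+2\|(I-S_j)a\|_2^2.$$
So the new squared seminorms are at most three times those associated with $\Sigma+\varepsilon^2I$. The proof of Theorem 2(a) gives regret at most $Nn+1+\widetilde O(\sqrt{mT})$, where $m=\beta(G,\Sigma+\varepsilon^2I)$.

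It remains to show that $m\le2\beta(G,\Sigma)$. We have $w^\lambda\le2w^{\lambda+\varepsilon^2}$ entrywise, so some set of $m$ arms has off-diagonal sum at most $2m$ for $w^{\lambda_m}$. A random subset of size $k=\lceil m/2\rceil$ has expected off-diagonal sum at most $k$. Since $\lambda_k\ge\lambda_m$, some such subset is sparse for $w^{\lambda_k}$.

**(b)** Let $\Delta=\min\{\sqrt{N/T}/128,\ 1/(512\varepsilon T)\}$ and $x=\varepsilon\Delta/(1-\varepsilon)$. The null environment has losses $1/2+Z_{t,k}/12$ and no noise. Choose an arm $i$ with $q_i\le1/N$ in this environment.

The alternative lowers the loss of $i$ by $\Delta$ and puts noise on $i$ alone. The noise equals $x$ with probability $1/(1+x)$ and $-1$ otherwise, so it has mean zero. Both covariances have rank at most one, so $\beta\le3$ by (2).

When $j\ne i$ is played, the noise value $x$ exactly offsets the lower loss. Hence $h_j\le x\le2\varepsilon\Delta$. Also $h_i\le24\Delta^2$ by (6). Therefore
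$$T\sum_jq_jh_j\le2\varepsilon\Delta T+24T\Delta^2/N<1/128.$$
By Lemma 5, the regret in the alternative is at least $T\Delta/4=\Omega(\min\{\sqrt{NT},1/\varepsilon\})$. ∎
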